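# The Gaussian kernel conditional mode of a large semi-log-concave sample takes time $n^{\Theta(\log\log\log n)}$ under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of a conditional mode is a global maximizer, whereas conjugate gradient methods are only guaranteed to approach stationarity. We determine the cost of the global problem for $n$ independent observations in growing dimension $d$, under two assumptions. The Hessian of the logarithm of the joint density is at most $I/(2h^2)$, where $h$ is the bandwidth. The sample satisfies $n\rho\ge C^d\log(2/\rho)$, where $\rho$ is the expected kernel mass at the peak. For the Gaussian kernel, a randomized algorithm reaches any inverse polynomial accuracy in $d$ in time $n^{O(1)}(\log d)^{O(d)}\le n^{O(\log\log\log n)}$. Under the randomized exponential time hypothesis, this exponent is optimal for $n=2^{\Theta(d)}$ and relative error $d^{-2}$, while the product Epanechnikov kernel has complexity $n^{\Theta(\log\log n)}$. Under the gap version of the hypothesis, both lower bounds hold even for constant factor approximation. The main tool is an expansion that approximates the Gaussian average of any bounded function near a given point by a polynomial whose degree does not depend on the dimension, using a random centre at distance of order $\sqrt d$.

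*2020 Mathematics Subject Classification.* Primary 90C26; Secondary 62G05, 68Q17, 90C60.

*Keywords.* Global optimization, Conditional mode, Kernel estimator, Gaussian smoothing, Complexity.

## 1. Introduction

Many nonparametric estimators are defined through an optimization problem. Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations with density $p$ on $\mathbb R^d\times\mathbb R^d$. Fix a covariate value $x$ and a bandwidth $h$. The kernel conditional mode [5] solves

$$\max_{y\in\mathbb R^d}F_n(y),\qquad F_n(y)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)H\Big(\frac{y-Y_i}{h}\Big).\tag{1.1}$$

Factors that do not depend on $y$ have been dropped. We take $K(v)=e^{-\|v\|^2/2}$, and $H$ is either

$$H_G(v)=e^{-\|v\|^2/2}\qquad\text{or}\qquad H_E(v)=\prod_{j=1}^d(1-v_j^2)_+ .$$

We write $F=\mathbb EF_n$ and $\rho=\max F$. A point $\hat y$ is an *$\varepsilon$-mode* if $F_n(\hat y)\ge(1-\varepsilon)\max F_n$.

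Mehamdia and Chaib [15] introduced three conjugate gradient (CG) methods, MCLS, MCHS and MCPRP, and applied them to (1.1) with the product Epanechnikov kernel in dimensions up to 140. For smooth objectives, their theorems show that the gradients have a subsequence tending to zero. The estimator is a global maximizer, however. This leaves open what it costs to compute, and whether the kernel affects that cost.

Huang et al. [7] studied the convergence of Epanechnikov mean shift to a local maximum. Arias-Castro et al. [1] avoided the optimization by using a histogram. For the global maximum of a Gaussian kernel density estimate, Lee et al. [9] combined Taylor expansion with polynomial system solving and obtained the time bound

$$n^{O(1)}\Big(\log\frac{d}{\varepsilon\rho}\Big)^{O(d)}.\tag{1.2}$$

When the data spread over a few bandwidths in each coordinate, $\rho=2^{-\Theta(d)}$, and $n=2^{\Theta(d)}$ observations suffice to estimate $F$. Then (1.2) becomes $d^{O(d)}=n^{O(\log\log n)}$, which is also the order of grid search. Luo et al. [13] gave quasi-polynomial algorithms for a class of kernels and proved NP-hardness for the box kernel. They asked for polynomial algorithms or lower bounds for the kernels used in practice.

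Our aim is to find the order of the exponent for both kernels under the following conditions.

**Assumption 1.1.** The function $\log p-\|\cdot\|^2/(4h^2)$, with values in $[-\infty,\infty)$, is concave.

**Assumption 1.2.** $n\rho\ge C_*^d\log(2/\rho)$, where $C_*$ is a sufficiently large absolute constant.

Assumption 1.1 is a semi-log-concavity condition. It holds whenever $\nabla^2\log p\preceq LI$ and $Lh^2\le1/2$, and it allows exponentially many modes. Assumption 1.2 is a quantitative form of the usual requirement that a kernel window contain many observations. Under both assumptions we prove the following.

* **Gaussian kernel.** For each fixed $a$, a $d^{-a}$-mode is found with probability at least $0.9$ in time $n^{O(1)}(\log d)^{O(d)}\le n^{O(\log\log\log n)}$ (Theorem 4.2).
* **Optimality.** Let $n=\lceil C^d\rceil$ with $C$ a large constant. Under the randomized exponential time hypothesis (ETH), a $d^{-2}$-mode cannot be found in time $n^{o(\log\log\log n)}$. Under randomized Gap-ETH, neither can a point within a factor $\exp(d^{1-\kappa})$ of the maximum, for any fixed $\kappa\in(0,1)$ (Theorem 5.1).
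* **Product Epanechnikov kernel.** In the same two settings the lower bound is $n^{\Omega(\log\log n)}$, and grid search attains it (Theorem 5.1 and Proposition 4.1). No choice of CG parameter, line search or starting points can improve this order.

The paper is organized as follows. Section 2 introduces a polynomial expansion of Gaussian averages and an algorithm based on it. Section 3 proves that this algorithm finds a global near-maximizer. Section 4 shows that $\log F$ is itself nearly a Gaussian average and solves (1.1). Section 5 contains the lower bounds, and Section 6 concludes.

Throughout, $d$ is large and $G,G',G''$ are independent standard Gaussian vectors. Time is counted in bit operations, with real inputs read digit by digit and polynomial factors in the length of their integer parts omitted. We describe the algorithms in exact arithmetic. Their only decisions that tolerate no error are comparisons with uniform random variables. With $\mathrm{poly}(d,\log n)$ digits, these are all made correctly with probability $1-o(1)$.

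## 2. Motivation and a new expansion

Let $\psi:\mathbb R^d\to[-M,M]$ be measurable and let $0<\sigma\le1$. We first consider the maximization of the Gaussian average

$$\Phi(y)=\mathbb E\,\psi(y+\sigma G')\tag{2.1}$$

over the ball $B=\{\|y\|\le2\sqrt d\}$.

The usual remainder estimate controls a Taylor polynomial of low degree only at distances of order $\sigma$. Covering $B$ at that scale takes $d^{\Omega(d)}$ centres. We want to use a centre $z$ at distance of order $\sigma\sqrt d$. To do so, we move the mean from $z$ to $y$ and increase the variance at the same time. For $|s|\le2$, put

$$\sigma(s)^2=\sigma^2\Big(1-\frac{(1-s)^2}{25}\Big),\qquad A(s)=\mathbb E_{G'}\,\psi\big(z+s(y-z)+\sigma(s)G'\big).$$

Then $A(1)=\Phi(y)$, and our formula is

$$P_z(y)=\sum_{j=0}^k\frac{A^{(j)}(0)}{j!}.\tag{2.2}$$

A change of measure gives $A(s)=\mathbb E_{G'}[\psi(z+\sigma(0)G')\,w(s)]$, where

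$$w(s)=\Big(\frac{\sigma(0)}{\sigma(s)}\Big)^d\exp\Big(\frac{\|G'\|^2}{2}-\frac{\|\sigma(0)G'-s(y-z)\|^2}{2\sigma(s)^2}\Big).$$

Since $\psi$ is bounded, we may differentiate under the expectation. Hence

$$P_z(y)=\mathbb E_{G'}\big[\psi(z+\sigma(0)G')\,\Lambda(y,G')\big],\qquad \Lambda(y,G')=\sum_{j=0}^k\frac{w^{(j)}(0)}{j!}.\tag{2.3}$$

The variable $y$ enters $w$ only through $s(y-z)$. Therefore $\Lambda$ and $P_z$ are polynomials of degree at most $k$ in $y$.

Extrapolation in an auxiliary complex parameter is familiar from Barvinok's interpolation method [2], and complex noise parameters from Pisier's work [18]. The use of polynomial system solving for mode finding comes from [9]. The new ingredient here is the path in (2.2), combined with a random centre.

### 2.1. Algorithm

Fix $a\ge1$ and $M=d^a$. Set

$$\varepsilon=d^{-a},\qquad r=\frac\sigma3,\qquad \omega=\frac{\varepsilon}{16d},\qquad \eta=\frac{\omega r^2}{8000\,d^{5/2}}.$$

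Let $k\ge2$ be the least integer with $M(k+3)2^{-k}\le\eta/4$.

**Algorithm GA**

*Step 1: Perturbation.* Draw $b$ uniformly from $[-\omega,\omega]^d$.

*Step 2: Centres.* Draw $\lceil10(5e^4/\sigma)^d\rceil$ independent points $z\sim N(0,I)$. Discard those with $\|z\|>d$.

*Step 3: Polynomials.* For each centre, estimate (2.3) by an average of $d^{Ck}$ independent terms, where $C$ is a large constant. Add $b^Ty$ and round the coefficients to $O(k\log d)$ binary places. Call the result $Q_z$.

*Step 4: Candidates.* For each centre and each $c\in\eta\mathbb Z$ with $|c|\le M+1$, compute a point in every connected component of $\{y\in B:Q_z(y)\ge c\}$.

*Step 5: Output.* Return the list of all these points.

### 2.2. The approximation property

The next theorem requires no smoothness of $\psi$, and its error bound does not involve $d$.

**Theorem 2.1.** Fix $y^*\in\mathbb R^d$ and let $z=y^*+\sigma G/5$. Then

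$$\mathbb E\sup_{\|y-y^*\|\le\sigma/3}|P_z(y)-\Phi(y)|\le M(k+3)2^{-k}.$$

**Proof.** Put $\tau=\sigma/\sqrt2$, $v=y-y^*$ and $t=t(s)=\sqrt2(1-s)/5$. Then

$$z+s(y-z)=y^*+sv+\tau tG,\qquad \sigma(s)^2=\tau^2+\tau^2(1-t^2).$$

Split the noise accordingly and remove the shift $sv$ by a change of measure. For real $s$ with $|s|\le2$ this gives

$$A(s)=\mathbb E_{G''}\Big[\Gamma(s)\exp\Big(\frac{s\,v^TG''}{\tau}-\frac{s^2\|v\|^2}{2\tau^2}\Big)\Big],\tag{2.4}$$

where

$$\Gamma(s)=\mathbb E_{G'}\,\psi\big(y^*+\tau G''+\tau(tG+\sqrt{1-t^2}\,G')\big).$$

The function $\Gamma(s)$ does not depend on $v$. It is obtained from $\psi(y^*+\tau G''+\tau G)$ by applying the Ornstein–Uhlenbeck operator with correlation $t$ in the variable $G$. This operator multiplies the Hermite component of degree $j$ by $t^j$.

For complex $|s|\le2$ we have $|t(s)|\le3\sqrt2/5<1$. Thus $\Gamma$ extends analytically to a neighbourhood of this disc, with values in $L^2(G,G'')$ and norm at most $M$. Cauchy's estimate gives

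$$\Gamma(s)=\sum_i\Gamma_is^i,\qquad\|\Gamma_i\|_{L^2(G,G'')}\le M2^{-i}.$$

The exponential in (2.4) is the Hermite generating function $\sum_lE_ls^l$. For $\|v\|\le\sigma/3$,

$$\|E_l\|_{L^2(G'')}=\frac{(\|v\|/\tau)^l}{\sqrt{l!}}\le2^{-l}.$$

Let $a_j=\sum_{i+l=j}\mathbb E_{G''}[\Gamma_iE_l]$. By the Cauchy–Schwarz inequality,

$$\mathbb E_G\sup_{\|v\|\le\sigma/3}|a_j|\le\sum_{i+l=j}2^{-l}\,\mathbb E_G\|\Gamma_i\|_{L^2(G'')}\le M(j+1)2^{-j}.\tag{2.5}$$

For almost every $G$, the series for $\Gamma$ converges absolutely in $L^2(G'')$ when $|s|<2$, and it equals $\Gamma(s)$ at all rational $s\in(-2,2)$. By (2.4) and continuity, $A(s)=\sum_ja_js^j$ on $(-2,2)$, simultaneously for all $v$. Hence $\Phi(y)-P_z(y)=\sum_{j>k}a_j$. Summing (2.5) over $j>k$ proves the theorem. □

## 3. Convergence analysis

We use the following access to $\psi$.

**Assumption 3.1.** We have $1/d\le\sigma\le1$. A call at a point $w$ returns a random number in $[-d^a,d^a]$ with mean $\psi(w)$. The calls made for one centre use independent randomness.

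Under this assumption, $\eta\ge d^{-O(1)}$ and $k=O(\log d)$. Step 4 relies on a classical result, for which see [3, Chapter 13] and [20].

**Lemma 3.1.** Take two polynomials in $d$ variables, of degree at most $k\ge2$, with integer coefficients of at most $\beta$ bits. In time $\beta^{O(1)}k^{O(d)}$ one can compute $k^{O(d)}$ points that meet every connected component of every set defined by prescribing the signs of the two polynomials. Within the same time, the points can be approximated to accuracy $2^{-\beta}$.

Theorem 2.1 controls $P_z$ only near one point, so we must isolate a maximizer. The next lemma does this, in the spirit of the isolation lemma of [16]. Put $\Phi_b(y)=\Phi(y)+b^Ty$ and $g(b)=\max_B\Phi_b$, and let $y_b$ be a maximizer.

**Lemma 3.2.** With probability at least $0.99$ over $b$,

$$\Phi_b(y)\le g(b)-10\eta\quad\text{for all }y\in B\text{ with }\|y-y_b\|\ge r.\tag{3.1}$$

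**Proof.** The function $g$ is convex and $2\sqrt d$-Lipschitz. Let $\delta=\omega r/(400d^2)$ and

$$\Delta_i=g(b+\delta e_i)+g(b-\delta e_i)-2g(b)\ge0.$$

The integral of $\Delta_i$ over $b_i\in\mathbb R$ is $\delta^2$ times the total increase of $\partial_ig$, so it is at most $4\sqrt d\,\delta^2$. Hence $\mathbb E\Delta_i\le2\sqrt d\,\delta^2/\omega$. By Markov's inequality, with probability at least $0.99$,

$$\max_i\Delta_i\le\frac{200d^{3/2}\delta^2}{\omega}=\frac{\delta r}{2\sqrt d}=10\eta.$$

Since $g(b\mp\delta e_i)\ge g(b)\mp\delta(y_b)_i$, every $y\in B$ then satisfies

$$\Phi_b(y)\pm\delta y_i\le g(b\pm\delta e_i)\le g(b)\pm\delta(y_b)_i+10\eta.$$

It follows that $\Phi_b(y)\le g(b)-\delta\|y-y_b\|_\infty+10\eta$. When $\|y-y_b\|\ge r$, we have $\delta\|y-y_b\|_\infty\ge\delta r/\sqrt d=20\eta$. □

We can now state the global guarantee.

**Theorem 3.1.** Let Assumption 3.1 hold. Algorithm GA makes $\exp(O(\log^2d))$ calls per centre and otherwise runs in time $(\sigma^{-1}\log d)^{O(d)}$. With probability at least $0.97$, its list contains a point $y\in B$ with

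$$\Phi(y)\ge\max_B\Phi-d^{-a}.$$

This guarantee uses only the calls made for a single centre, which is determined by $\psi$ and Steps 1–2.

**Proof.** The cost follows from $k=O(\log d)$ and Lemma 3.1. Fix $b$ satisfying (3.1). Call $z$ *good* if $\|z\|\le d$ and $|P_z-\Phi|\le\eta$ on the ball $\|y-y_b\|\le r$.

By Theorem 2.1, the good points have measure at least $1/2$ under $N(y_b,\sigma^2I/25)$. Since $\|z\|^2/2\le\|y_b\|^2+\|z-y_b\|^2$, the density of this law with respect to $N(0,I)$ is at most

$$(5/\sigma)^de^{\|y_b\|^2}\le(5e^4/\sigma)^d.$$

Step 2 therefore contains a good point with probability at least $1-e^{-5}$. Let $z$ be the first one.

Next we bound the sampling error. Extend $w$ analytically in $s$ and $y$. If $|y_i|\le1$ for all $i$ and $|s|\le(d(1+\|G'\|))^{-C}$, with $C$ a large constant, then $|w(s)|\le e$. By Cauchy's estimate, each coefficient of $\Lambda(\cdot,G')$ is at most $(d(1+\|G'\|))^{O(k)}$ in absolute value, and so has second moment $d^{O(k)}$. There are $d^{O(k)}$ monomials, each bounded by $d^{O(k)}$ on $B$. By Chebyshev's inequality, the error in Step 3 is at most $\eta$ throughout $B$, with probability at least $0.99$. In that case

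$$|Q_z(y)-\Phi_b(y)|\le2\eta\qquad\text{for }y\in B,\ \|y-y_b\|\le r.$$

Choose $c\in\eta\mathbb Z$ with $g(b)-4\eta<c\le g(b)-3\eta$. The set $\{y\in B:Q_z\ge c\}$ contains $y_b$. By (3.1), it does not meet the sphere $\|y-y_b\|=r$. The component of $y_b$ thus lies inside that sphere, and all its points satisfy $\Phi_b\ge g(b)-6\eta$.

Step 4 finds one of these points. Since $|b^Ty|\le\varepsilon/8$ on $B$, its value of $\Phi$ is at least $\max_B\Phi-\varepsilon/2$. Finally, $\Phi$ is $(M/\sigma)$-Lipschitz, so a rational approximation in $B$ with $O(\log d)$ digits loses less than $\varepsilon/2$. □

## 4. Application to the conditional mode

Rescale so that $h=1$, and let $H=H_G$. Define

$$W(v)=\int K(x-x')\,p(x',v)\,dx',\qquad\text{so that}\qquad F(y)=\int e^{-\|y-v\|^2/2}\,W(v)\,dv.$$

The function $F$ is a Gaussian average of a multiple of $W$. But that multiple can exceed $\rho$ by a factor exponential in $d$, even for normal data. A direct use of Theorem 3.1 would then give no relative accuracy. We apply it instead to $u=\log F$.

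Under Assumption 1.1, the function $W(v)e^{-\|v\|^2/4}$ is a marginal of a log-concave function. It is therefore log-concave by Prékopa's theorem [19]. Consider the probability densities

$$\pi_y(v)\propto W(v)e^{-\|v-y\|^2/2},\qquad \nu_\theta(v)\propto W(v)e^{-\|v\|^2+\theta^Tv}.$$

They are strongly log-concave with constants $1/2$ and $3/2$, respectively. If $m(y)$ is the mean of $\pi_y$, then

$$\nabla u(y)=m(y)-y,\qquad\nabla^2u(y)=\operatorname{Cov}(\pi_y)-I.\tag{4.1}$$

At a maximizer $y^*$ of $F$ we have $m(y^*)=y^*$ and $\operatorname{Cov}(\pi_{y^*})\preceq I$. Markov's inequality gives

$$\int_{\|v-y^*\|\le2\sqrt d}W(v)\,dv\ge\frac{3\rho}4.\tag{4.2}$$

We recall two known results. The first follows from the Brascamp–Lieb, logarithmic Sobolev and transport inequalities [4]. Here $\mathcal W_2$ is the quadratic Wasserstein distance.

**Lemma 4.1.** Let $\nu$ be $\alpha$-strongly log-concave with mean $\bar v$. Then $\operatorname{Cov}(\nu)\preceq I/\alpha$, and

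$$\nu\big(\|v-\bar v\|\ge\sqrt{d/\alpha}+t\big)\le e^{-\alpha t^2/2}.$$

If $\nu'\propto e^{\theta^Tv}\nu$, then $\mathcal W_2(\nu,\nu')\le\|\theta\|/\alpha$.

The second is the sampling theorem of Li et al. [11].

**Lemma 4.2.** Let a class of $[0,1]$-valued functions have pseudo-dimension at most $D\ge1$. Let $0<\alpha,\lambda\le1/2$ and $n\ge CD\log(1/\lambda)/(\alpha^2\lambda)$. With probability at least $0.99$, the empirical mean $\hat f$ and the true mean $\bar f$ of every function in the class satisfy $|\hat f-\bar f|\le\alpha(\hat f+\bar f+\lambda)$.

The summands of (1.1) have pseudo-dimension at most $d+2$, since their logarithms are a fixed function plus an affine function of $Y$. Taking $\lambda=\rho/2$ and $\alpha\le1/4$, we obtain, with probability at least $0.99$,

$$\sup_y|F_n(y)-F(y)|\le4\alpha\rho\qquad\text{if }n\rho\ge Cd\,\alpha^{-2}\log(2/\rho).\tag{4.3}$$

### 4.1. The logarithm as a Gaussian average

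The following procedure runs a form of the proximal sampler of Lee et al. [10]. The point is that it samples approximately from $\pi_y$ while seeing only noisy copies of $y$.

**Procedure $\Psi(w)$**, with an integer parameter $T\ge1$

*Step 1: Copies.* Draw standard Gaussian vectors $G_1,\dots,G_{T+2}$, with average $\bar G$. Put $\xi_j=w+G_j-\bar G$. Draw $t$ uniformly from $[0,1]$, and set $v_0=0$.

*Step 2: Chain.* For $j=1,\dots,T$, draw a new standard Gaussian vector $G_j'$, put

$$\theta_j=v_{j-1}+t\xi_j+\sqrt{1-t^2}\,G_j',$$

and draw $v_j\sim\nu_{\theta_j}$.

*Step 3: Output.* Return $\xi_{T+1}^T(v_T-\xi_{T+2}/2)$. If at any stage one of the vectors $\xi_j,\theta_j,v_j$ has norm above $50\sqrt d$, stop at once and return $0$.

Thus $|\Psi|\le3750d$. Let $\psi(w)=\mathbb E\Psi(w)$ and $\sigma=(T+2)^{-1/2}$, and define $\Phi$ by (2.1).

**Theorem 4.1.** Let Assumption 1.1 hold and suppose that $y^*\in B$. Then, for every $y\in B$,

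$$|\Phi(y)-u(y)+u(0)|\le22d\,(2/3)^T+Cd\sqrt T\,e^{-d}.$$

**Proof.** If $w\sim N(y,\sigma^2I)$, the vectors $\xi_j$ are independent with law $N(y,I)$. Given $t$, the increments $\theta_j-v_{j-1}$ are then independent with law $N(ty,I)$. We first ignore the stopping rule.

Let $v\sim\pi_{ty}$ and $\theta=v+ty+G$. Their joint density is proportional to

$$W(v)\exp\big(-\tfrac12\|v-ty\|^2-\tfrac12\|\theta-v-ty\|^2\big).$$

The two terms in $y^Tv$ cancel, so the law of $v$ given $\theta$ is $\nu_\theta$. Hence $\pi_{ty}$ is stationary for the chain. By Lemma 4.1, each step contracts $\mathcal W_2$ by the factor $2/3$.

The map $m$ is $2$-Lipschitz and fixes $y^*$, so $\|m(ty)\|\le10\sqrt d$. The initial distance $\mathcal W_2(\delta_0,\pi_{ty})$ is therefore at most $11\sqrt d$. It follows that

$$\|\mathbb E[v_T\mid t]-m(ty)\|\le11\sqrt d\,(2/3)^T,\qquad\mathbb E\|v_T\|^2=O(d).$$

By independence, the output has mean $y^T\mathbb Ev_T-\|y\|^2/2$ and second moment $O(d^2)$. On the other hand, (4.1) gives

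$$u(y)-u(0)=y^T\int_0^1m(ty)\,dt-\frac{\|y\|^2}2 .$$

This accounts for the first error term.

Now let $\mu(\theta)$ be the mean of $\nu_\theta$, which is $2/3$-Lipschitz. Stationarity at $y^*$ gives $y^*=\mathbb E\mu(v+y^*+G)$ with $v\sim\pi_{y^*}$, and hence $\|\mu(0)\|\le6\sqrt d$. By Lemma 4.1, outside an event of probability $O(Te^{-2d})$, we have for all $j$

$$\|\xi_j\|\le5\sqrt d,\qquad\|\theta_j-v_{j-1}\|\le5\sqrt d,\qquad\|v_j-\mu(\theta_j)\|\le3\sqrt d.$$

Then $\|v_j\|\le\frac23\|v_{j-1}\|+13\sqrt d$. By induction, $\|v_j\|\le39\sqrt d$ and $\|\theta_j\|\le44\sqrt d$, so the procedure does not stop early. By the Cauchy–Schwarz inequality, the stopping rule changes the mean by $O(d\sqrt T\,e^{-d})$. □

### 4.2. Solving the estimation problem

The density $W$ is unknown, but the data allow exact sampling from $\nu_\theta$. Scan unused observations, and accept $Y_i$ with probability

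$$K(x-X_i)\,e^{-\|Y_i-\theta/2\|^2}.\tag{4.4}$$

**Algorithm CM**

*Step 1: Initialization.* Split the sample into two halves. Set $T=\lceil3(a+4)\ln d\rceil$.

*Step 2: Candidates.* For each response in the first half, move the origin to that response. Run Algorithm GA with exponent $a+2$ and $\sigma=(T+2)^{-1/2}$, answering its calls by Procedure $\Psi$.

*Step 3: Sampling rule.* In these calls, use (4.4) on the second half. Restart the scan for each new centre. Abandon a centre if the data run out.

*Step 4: Selection.* Return a candidate $\hat y$ with the largest value of $F_n$, computed to relative accuracy $d^{-a-2}$.

**Theorem 4.2.** Fix $a\ge1$ and let $d\ge d_0(a)$. Suppose that $H=H_G$ and that Assumptions 1.1 and 1.2 hold. With probability at least $0.9$, Algorithm CM returns a point with

$$F_n(\hat y)\ge(1-d^{-a})\max F_n\qquad\text{and}\qquad F(\hat y)\ge(1-d^{-a})\max F.$$

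Its running time is $n^{O(1)}(\log d)^{O(d)}\le n^{O(\log\log\log n)}$.

**Proof.** The first time bound follows from Theorem 3.1, since $\sigma^{-1}=O(\sqrt{\log d})$. The second holds because Assumption 1.2 gives $d=O(\log n)$.

By (4.2), with probability at least $0.99$ the first half contains a response within $2\sqrt d$ of $y^*$. Condition on the first half, and consider the run with this response as origin. Then $y^*\in B$, and Theorem 4.1 gives $|\Phi-u+u(0)|\le d^{-a-2}$ on $B$.

The centre singled out in Theorem 3.1 is independent of the second half. Imagine that half extended to an infinite sample. The calls for this centre then satisfy Assumption 3.1 exactly. Rule (4.4) is used only when $\|\theta\|\le50\sqrt d$, so by (4.2) each observation is accepted with probability at least $\frac34\rho e^{-29^2d}$. The expected number of observations used is at most

$$\exp(O(\log^2d))\,e^{841d}/\rho .$$

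By Assumption 1.2 and Markov's inequality, the actual second half suffices with probability at least $0.99$.

Theorem 3.1 now provides a candidate $y$ with $u(y)\ge u(y^*)-3d^{-a-2}$. Apply (4.3) with $\alpha=d^{-a-2}$. After Step 4, each of the numbers $F_n(\hat y)$, $F(\hat y)$ and $\max F_n$ equals $\rho(1+O(d^{-a-2}))$. The failure probabilities add up to less than $0.1$. □

Any descent method started at $\hat y$ keeps the bound on $F_n$. Moreover, $-\log F_n$ is smooth with bounded level sets, so the assumptions of [15] hold. With this starting point, every iterate of MCLS, MCHS or MCPRP is a $d^{-a}$-mode.

For the other kernel, the following elementary bound will turn out to be optimal.

**Proposition 4.1.** For $H=H_E$, any data and $0<\varepsilon\le1/2$, an $\varepsilon$-mode can be found in time $n^{O(1)}(d/\varepsilon)^{O(d)}$.

**Proof.** Let $\chi(t)=(1-t^2)_+$. Round the coordinates of a maximizer, independently and without bias, to a grid of spacing $\sqrt{\varepsilon/d}$. Each rounding error $\xi$ has variance at most $\varepsilon/(4d)$. For $|t|\le1$,

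$$\mathbb E\chi(t+\xi)\ge\Big(\chi(t)-\frac{\varepsilon}{4d}\Big)_+,\qquad 1\le\frac43\Big(\chi\big(t-\tfrac12\big)+\chi\big(t+\tfrac12\big)\Big).$$

Apply the first inequality to each nonzero summand of $F_n$. The expected loss is at most $\varepsilon/(4d)$ times $d$ sums, each with one factor omitted. By the second inequality, each of these sums is at most $\frac83\max F_n$. Some grid point is therefore a $(2\varepsilon/3)$-mode. At most $n(2\sqrt{d/\varepsilon}+1)^d$ grid points have $F_n>0$. □

## 5. Lower bounds

Consider 3-CNF formulas with $N$ variables, each occurring in a bounded number of clauses. *Randomized ETH* implies that no bounded-error algorithm decides their satisfiability in time $2^{o(N)}$ [8]. *Randomized Gap-ETH* [6, 14] implies the same, for some $\gamma\in(0,1)$, under the promise that either the formula is satisfiable or every assignment violates at least $\gamma N$ clauses. The restriction to bounded occurrence uses the linear-size reduction of [17].

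**Theorem 5.1.** Let $C$ be a sufficiently large constant and $n=\lceil C^d\rceil$. Consider a randomized algorithm that, whenever Assumptions 1.1 and 1.2 hold, returns with probability at least $2/3$ a point with $F_n(\hat y)\ge e^{-t}\max F_n$. Suppose that either

(i) $t=2d^{-2}$ and randomized ETH holds, or

(ii) $t=d^{1-\kappa}$ for a fixed $\kappa\in(0,1)$, and randomized Gap-ETH holds.

Then its running time cannot be $2^{o(d\log\log d)}$ if $H=H_G$, and cannot be $2^{o(d\log d)}$ if $H=H_E$.

We take $h=1$ and $x=0$. The proof packs several Boolean variables into each block of coordinates, as is usual for slightly superexponential bounds [12]. The kernel determines how many variables fit.

A block is $E=\mathbb R^2\cong\mathbb C$ for $H_G$ and $E=\mathbb R$ for $H_E$. For a density $w_0$ on $E$, write

$$F_0(y)=\int H(y-v)w_0(v)\,dv,\qquad \pi^0_y(v)=\frac{H(y-v)w_0(v)}{F_0(y)}.$$

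**Lemma 5.1.** For each kernel there is a density $w_0$, with $\log w_0-\|\cdot\|^2/8$ concave, whose function $F_0$ attains its maximum exactly on a curve $S=\{y(\vartheta):|\vartheta|\le\pi\}$. It has the following properties, with absolute constants.

(a) Let $F_0(y)>0$, let $\bar y$ be a nearest point of $S$, and let $s=\min(1,\|y-\bar y\|)$. Then

$$\log F_0(y)\le\log\max F_0-cs^2,\qquad\|\pi^0_y-\pi^0_{\bar y}\|_{TV}\le Cs.$$

(b) There are functions $f_j=\overline{f_{-j}}$ with $|f_j|\le1$, first derivatives $O(|j|)$ and second derivatives $O(j^2)$, such that

$$\int f_j\,d\pi^0_{y(\vartheta)}=c_je^{ij\vartheta},\qquad c_0=1,\quad c_j=c_{-j}\in\mathbb R.$$

For $j\ge1$, we have $c_j\ge c\,2^{-j/2}/j!$ for $H_G$, and $|c_j|=3/(\pi j)^2$ for $H_E$.

**Proof.** For $H_E$, let $w_0$ be uniform on $[-2,2]$. Then $S=[-1,1]$, and we put $y(\vartheta)=\vartheta/\pi$. For $0\le s\le1$,

$$F_0(1+s)/\max F_0=1-\tfrac34(s^2-s^3/3),$$

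and $F_0$ is even and nonincreasing in $|y|$. Take $f_j(v)=e^{i\pi jv}$. Integration gives $c_j=3(-1)^{j+1}/(\pi j)^2$.

For $H_G$, let $w_0(v)\propto(8+|v|^2)e^{-|v|^2/18}$. Then $\nabla^2\log w_0\preceq I/4$ and

$$F_0(y)\propto(9.8+0.81|y|^2)\,e^{-|y|^2/20}.$$

The logarithm of this function has negative second derivative in $|y|^2$. Its maximum is attained on the circle of radius $R$, where $R^2=640/81$. Put $y(\vartheta)=Re^{i\vartheta}$ and $f_j(v)=(v/\sqrt{1+|v|^2})^j$ for $j\ge0$. In polar coordinates, $c_j$ is a fixed positive multiple of

$$\int_0^\infty w_0(\varrho)e^{-\varrho^2/2}\Big(\frac{\varrho}{\sqrt{1+\varrho^2}}\Big)^jI_j(R\varrho)\,\varrho\,d\varrho ,$$

where $I_j$ is the modified Bessel function. Use $I_j(\tau)\ge(\tau/2)^j/j!$ and restrict the integral to $[1,2]$ to obtain (b).

In both cases the formula for $F_0$ gives the first bound in (a). The second holds because $H$ is Lipschitz and $F_0(\bar y)$ is a positive constant. □

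**Proof of Theorem 5.1.** In case (i), put $\kappa=1/2$. Let $D=d/\dim E$ be the number of blocks, and set

$$\ell=\big\lfloor\tfrac12\log_2\log_2d\big\rfloor\ \text{ for }H_G,\qquad \ell=\big\lfloor\tfrac{\kappa}{30}\log_2d\big\rfloor\ \text{ for }H_E .$$

Given a formula, choose the least $d$ for which $D$ is an integer and $\ell D\ge N$. For large $N$ we have $\ell D\le2N$. Add unused variables, and group all variables into $D$ blocks of size $\ell$. Each block has $q=2^\ell$ values. By Lemma 5.1(b),

$$\alpha:=\frac1{2q}\min_{|j|<q}|c_j|\quad\text{satisfies}\quad d^{-\kappa/8}\le\alpha\le\frac1{2q}.\tag{5.1}$$

*Encoding of assignments.* For $e\in\mathbb Z_q$, consider the Fejér functions

$$\lambda_e(\vartheta)=\frac1q\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)\exp\big(ij(\vartheta-2\pi e/q)\big).$$

They are nonnegative, their sum is $1$, and $\lambda_e(2\pi e/q)=1$. A point $y\in E^D$ defines a random assignment as follows. Project each block $y_i$ to $S$, obtaining an angle $\vartheta_i$. Then give block $i$ the value $e$ with probability $\lambda_e(\vartheta_i)$, independently of the other blocks. Let $U(y)$ be the expected number of violated clauses.

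For $J\subseteq\mathbb Z_q$, let $g_J=\sum_{e\in J}\lambda_e$ and

$$\varphi_J=\alpha\sum_{|j|<q}\frac{\widehat{g_J}(j)}{c_j}\,f_j .$$

This function is real and $|\varphi_J|\le1$. Its first and second derivatives are $O(q)$ and $O(q^2)$. Its mean under $\pi^0_{y(\vartheta)}$ is $\alpha g_J(\vartheta)$.

A clause $\mathcal C$ involves a set $I_{\mathcal C}$ of at most three blocks. It is violated exactly when the value of each block $i\in I_{\mathcal C}$ belongs to a certain set $J(\mathcal C,i)$. Define

$$V(v)=\sum_{\mathcal C}\alpha^{3-|I_{\mathcal C}|}\prod_{i\in I_{\mathcal C}}\varphi_{J(\mathcal C,i)}(v_i).$$

Let $\mathbb E_y$ denote expectation under the product of the laws $\pi^0_{y_i}$. Then

$$\mathbb E_yV=\alpha^3U(y)\qquad\text{for }y\in S^D.\tag{5.2}$$

Each block occurs in $O(\ell)$ clauses. Hence changing one block changes $V$ by $O(\ell)$, and $\|\nabla^2V\|=O(\ell q^2)$.

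*The distribution.* Let $0<\delta\le\alpha^3/\ell$. Take $X\sim N(0,I)$ and, independently, $Y$ with density proportional to

$$e^{-\delta V(v)}\prod_{i=1}^Dw_0(v_i).$$

By (5.1), $\delta\|\nabla^2V\|=O(1/q)\le1/4$, so Assumption 1.1 holds. Also $\delta|V|\le d$. Thus $\rho\ge C_1^{-d}$ for an absolute constant $C_1$, and Assumption 1.2 holds when $C$ is large. The sample can be generated by rejection from the product density in expected time $2^{O(d)}$, with further digits supplied on demand.

*The objective.* Up to a constant factor,

$$F(y)=\prod_iF_0(y_i)\cdot\mathbb E_ye^{-\delta V}.$$

Jensen's inequality and the bounded differences inequality give

$$-\delta\,\mathbb E_yV\le\log\mathbb E_ye^{-\delta V}\le-\delta\,\mathbb E_yV+O(\delta^2\ell^2D).$$

By Lemma 5.1(a), moving block $i$ off $S$ increases $-\delta\mathbb E_yV$ by at most $O(\delta\ell s_i)$ and decreases $\log F_0$ by at least $cs_i^2$. The net increase is $O(\delta^2\ell^2)$ per block.

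Suppose that the formula is satisfiable. Some point of $S^D$ then has $U=0$. Comparing with this point and using (5.2), we find a constant $C_2\ge1$ such that

$$\log F(y)\le\log\rho-\delta\alpha^3U(y)+C_2\delta^2\ell^2D\qquad\text{for all }y.\tag{5.3}$$

*Sampling error.* For large $C$, with probability at least $0.99$ we have $\sup|F_n-F|\le e^{-2d}\rho$. For $H_G$ this is (4.3). For $H_E$, the summands are $2\sqrt d$-Lipschitz and vanish outside $[-3,3]^d$. Hoeffding's inequality on a grid of spacing $1/n$ then gives $\sup|F_n-F|\le n^{-1/3}$, which suffices. Consequently a successful output satisfies $F(\hat y)\ge e^{-2t}\rho$, and (5.3) yields

$$U(\hat y)\le\frac{2t}{\delta\alpha^3}+\frac{C_2\delta\ell^2D}{\alpha^3}.\tag{5.4}$$

*Choice of $\delta$.* In case (i), take $\delta=\alpha^3/(4C_2\ell^2D)$. By (5.1), the right side of (5.4) is $1/4+O(\ell^2d^{-5/8})\le1/2$. For an unsatisfiable formula, $U\ge1$ everywhere.

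In case (ii), take $\delta=\gamma\alpha^3/(8C_2\ell)$. The right side of (5.4) is then at most $\gamma N/4+O(\ell d^{1-\kappa/4})\le\gamma N/2$. For a negative instance, $U\ge\gamma N$ everywhere.

In each case, computing $U(\hat y)$ decides the instance with one-sided bounded error. Finally, $N=\Theta(d\log\log d)$ for $H_G$ and $N=\Theta(d\log d)$ for $H_E$. An algorithm with the excluded running time would therefore decide the instance in time $2^{o(N)}$. □

## 6. Conclusion

We have determined the order of the exponent in the cost of computing the kernel conditional mode for semi-log-concave densities and sufficiently large samples of size $n=2^{\Theta(d)}$. Under randomized ETH and at relative error $d^{-2}$, the cost is $n^{\Theta(\log\log\log n)}$ for the Gaussian kernel and $n^{\Theta(\log\log n)}$ for the product Epanechnikov kernel. Under randomized Gap-ETH, the same orders hold at constant accuracy.

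The results are asymptotic and the constants are large, so Algorithm CM is not proposed for practical use. They concern the computation of the estimator at a given bandwidth and say nothing about its bias. The lower bounds apply also to algorithms for arbitrary data sets. We have not proved the Gaussian upper bound in that generality, and it remains open whether Assumptions 1.1 and 1.2 can be removed from it.

## References

[1] E. Arias-Castro, W. Qiao, L. Zheng, Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity, arXiv:2104.07870.

[2] A. Barvinok, Combinatorics and Complexity of Partition Functions, Springer, 2016.

[3] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second edition, Springer, 2006.

[4] S. G. Bobkov, M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, Geometric and Functional Analysis, 10 (2000) 1028–1052.

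[5] G. Collomb, W. Härdle, S. Hassani, A note on prediction via estimation of the conditional mode function, Journal of Statistical Planning and Inference, 15 (1987) 227–236.

[6] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[7] K. Huang, X. Fu, N. D. Sidiropoulos, On convergence of Epanechnikov mean shift, arXiv:1711.07441.

[8] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences, 63 (2001) 512–530.

[9] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, W. M. Tai, Finding the mode of a kernel density estimate, arXiv:1912.07673.

[10] Y. T. Lee, R. Shen, K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, Proceedings of COLT, 2021.

[11] Y. Li, P. M. Long, A. Srinivasan, Improved bounds on the sample complexity of learning, Journal of Computer and System Sciences, 62 (2001) 516–527.

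[12] D. Lokshtanov, D. Marx, S. Saurabh, Slightly superexponential parameterized problems, SIAM Journal on Computing, 47 (2018) 675–702.

[13] X. Luo, C. Musco, C. Widdershoven, Dimensionality reduction for general KDE mode finding, Proceedings of ICML, 2023, arXiv:2305.18755.

[14] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, Proceedings of ICALP, 2017.

[15] A. E. Mehamdia, Y. Chaib, Some improved nonlinear conjugate gradient methods and application to non-parametric estimation, Filomat, 39:26 (2025) 9213–9234.

[16] K. Mulmuley, U. V. Vazirani, V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica, 7 (1987) 105–113.

[17] C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, Journal of Computer and System Sciences, 43 (1991) 425–440.

[18] G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, Annals of Mathematics, 115 (1982) 375–392.

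[19] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged), 34 (1973) 335–343.

[20] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, SIAM Journal on Computing, 21 (1992) 1008–1025.
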